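\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\quad}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\dt}{\partial_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bff}{\boldsymbol f}
\DeclareMathOperator{\mean}{mean}

\title{Short proofs of the stationarity of limit points and of the
optimality conditions for a convective Cahn--Hilliard system\\
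with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Gilardi and Sprekels proved that the $\omega$-limit points of the pure or
partially viscous Cahn--Hilliard system with convection and dynamic boundary
conditions are stationary. We derive their theorem from one convexity
inequality and the existence of solutions on finite time intervals, by an
argument that is the same for all nonnegative viscosities. As in their work,
the potentials may be nonsmooth, they are bounded below, the boundary
potential dominates the bulk one, and the initial mean is interior to its
domain. The initial datum only needs to have finite energy, and the
solenoidal, tangential velocity only needs to lie in
$L^2(0,+\infty;L^3(\Omega))$. For the pure system with everywhere defined
smooth potentials and initial chemical potential of class $H^1$, we also
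obtain their results on optimal velocity control without viscous
approximation, and we show that the adjoint state is unique.
\end{abstract}

\section{Introduction}

The paper \cite{GS} by Gilardi and Sprekels concerns phase separation in a
fluid that moves with a prescribed velocity $u$ inside a container
$\Omega\subset\R^3$. The order parameter $\rho$ and the chemical potential
$\mu$ obey
\begin{equation}\label{bulk}
 \dt\rho+u\cdot\nabla\rho-\Delta\mu=0,\qquad
 \tau_\Omega\dt\rho-\Delta\rho+f'(\rho)=\mu
\end{equation}
in $\Omega$, while their traces on $\Gamma:=\partial\Omega$ evolve according to
\begin{equation}\label{surface}
 \dt\rho_\Gamma+\partial_\nu\mu-\Delta_\Gamma\mu_\Gamma=0,\qquad
 \tau_\Gamma\dt\rho_\Gamma+\partial_\nu\rho-\Delta_\Gamma\rho_\Gamma
 +f_\Gamma'(\rho_\Gamma)=\mu_\Gamma .
\end{equation}
Here $\nu$ is the outer normal, $\Delta_\Gamma$ is the Laplace--Beltrami
operator, and $\tau_\Omega,\tau_\Gamma\ge0$ are viscosities. The system is
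called pure if both viscosities vanish. The admissible potentials
$f,f_\Gamma$ include the quartic, logarithmic and double obstacle ones, so
that $f'$ and $f'_\Gamma$ may be multivalued.

Colli, Gilardi and Sprekels proved well-posedness in \cite{CGS1}. For
positive viscosities, they showed in \cite{CGS2} that $\omega$-limit points
are stationary, and they studied the control by the velocity in \cite{CGS3}.
The main result on the longtime behavior in \cite{GS}, Theorem~2.4 there,
extends the stationarity to vanishing viscosities. Its proof differentiates
the system in time and bounds $\dt\rho(0)$ in three separate cases, each
under its own compatibility condition. It then estimates the mean of $\mu$
and the two multivalued terms, passes to the limit in time translates of the
system, and shows that all components of the limit are independent of time.

Our purpose is to give a proof without these steps. The second equations in
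\eqref{bulk} and \eqref{surface} imply a subgradient inequality for the free
energy~$E$. Comparing the state with the state at a slightly earlier time
gives the energy inequality. Comparing it with a fixed function $v$ of the
same mass, at times when the dissipation is small, shows that every limit
point $z$ satisfies
\[
 E(z)\le E(v)+\frac L2\,\|v-z\|_{L^2}^2 ,
\]
where $L$ depends only on the potentials. Finally, we start the
\emph{viscous} system without convection from~$z$, whatever the original
viscosities are. If this solution moved, it would dissipate in a short time
more energy than the last inequality allows. Hence $z$ is stationary.

The argument needs neither compatibility conditions on the initial datum, nor
a time derivative of~$u$, nor the single-valuedness of one of the
nonlinearities. Its only input specific to the system is the finite-time
existence theorem of \cite{CGS1}, on which the statement in \cite{GS} already
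rests. Remark~\ref{static} shows that the last step can also be done without
that theorem.

We also reprove the two control theorems of \cite{GS}, which concern the pure
system with smooth potentials and regular initial data. They are obtained
there from \cite{CGS3} by a vanishing viscosity limit, with an adapted cost
functional for the optimality conditions. We solve the adjoint problem
directly, as one parabolic equation of fourth order, and test it with the
difference of two states. This also gives the uniqueness of the adjoint
state, which was left open in \cite[Rem.~2.8]{GS}.

The individual ideas have well-known sources. Subdifferential methods for
Cahn--Hilliard equations are developed in \cite{KNP} and, for the present
boundary conditions, in \cite{CF}. Our derivation of the energy inequality is
a one-sided version of the chain rule for convex functionals, cf.\
\cite[Lemme~3.3]{Brezis}. Passing to the limit in a subgradient inequality is
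the usual way of finding critical points of semiconvex gradient flows, see
\cite[Sect.~3]{CM}. Restarting a flow from a limit point is the idea behind
LaSalle's principle, see \cite{HJ}. For a recent use of times of small
dissipation, see \cite{GOPW} and its references. What we add is the
combination of these ideas with a change of viscosity, which removes the need
for any estimate along the trajectory beyond the energy estimate.

The closest recent work is that of Knopf, Poiatti, Stange and Yayla
\cite{KPSY} on nonviscous convective systems with more general bulk--surface
couplings and potentials of logarithmic type. They prove instantaneous
regularization, identify limit points through time translates, and obtain
convergence to a single equilibrium under further assumptions, including a
decay condition on the velocity. For $u=0$, see also \cite{FW}. These works
do not cover obstacle potentials. On the other hand, we make no claim about
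the convergence of the whole trajectory.

Section~\ref{STATEMENT} contains the assumptions and the statements. The main
theorem is proved in Section~\ref{LONGTIME}, and the control problem is
treated in Section~\ref{CONTROL}.

\section{Statement of the problem and results}\label{STATEMENT}

Let $\Omega\subset\R^3$ be a smooth bounded domain. We use the spaces
\begin{gather*}
 \cH:=L^2(\Omega)\times L^2(\Gamma),\qquad
 \cV:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):\ v_\Gamma=v_{|\Gamma}\},\\
 \cW:=\cV\cap\bigl(H^2(\Omega)\times H^2(\Gamma)\bigr).
\end{gather*}
A pair is denoted by a single letter and regarded as one function on
$\Omega\cup\Gamma$, with the measure $dx+d\Gamma$. Real numbers are
identified with constant functions. We write $(\cdot,\cdot)$ and $\|\cdot\|$
for the inner product and the norm of~$\cH$, and $\langle\cdot,\cdot\rangle$
for the duality pairings that extend this inner product. The embedding
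$\cV\subset\cH$ is dense and compact. We define $A:\cV\to\cV^*$, a seminorm,
and the mean value by
\[
 \langle Av,w\rangle:=\int_\Omega\nabla v\cdot\nabla w
 +\int_\Gamma\nabla_\Gamma v\cdot\nabla_\Gamma w,\qquad
 |v|_A^2:=\langle Av,v\rangle,\qquad
 \mean v:=\frac{(v,1)}{|\Omega|+|\Gamma|}.
\]

Our structural assumptions are the following.
\begin{itemize}
\item[(A1)] $\tau_\Omega\ge0$ and $\tau_\Gamma\ge0$.
\item[(A2)] The potentials $f=\widehat\beta+\widehat\pi$ and
$f_\Gamma=\widehat\beta_\Gamma+\widehat\pi_\Gamma$ are bounded below. The
functions $\widehat\beta,\widehat\beta_\Gamma:\R\to[0,+\infty]$ are convex
and lower semicontinuous and vanish at~$0$. The functions
$\widehat\pi,\widehat\pi_\Gamma\in C^2(\R)$ have derivatives $\pi,\pi_\Gamma$
with a common Lipschitz constant $L>0$.
\item[(A3)] The graphs $\beta:=\partial\widehat\beta$ and
$\beta_\Gamma:=\partial\widehat\beta_\Gamma$ satisfy
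$D(\beta_\Gamma)\subseteq D(\beta)$ and
$|\beta^\circ|\le\eta|\beta_\Gamma^\circ|+C$ on $D(\beta_\Gamma)$ for some
$\eta,C>0$, where ${}^\circ$ denotes the minimal section.
\end{itemize}
The symbols $\bff,\bbeta,\bpi,\tau$ mean $f,\beta,\pi,\tau_\Omega$ in
$\Omega$ and $f_\Gamma,\beta_\Gamma,\pi_\Gamma,\tau_\Gamma$ on~$\Gamma$.
The free energy is
\[
 E(v):=\frac12|v|_A^2+\int_\Omega f(v)+\int_\Gamma f_\Gamma(v)
 \in(-\infty,+\infty],\qquad v\in\cV.
\]
It is bounded below. By the compact embedding and Fatou's lemma, it is
sequentially weakly lower semicontinuous on~$\cV$. On the data we assume:
\begin{itemize}
\item[(A4)] $\rho_0\in\cV$, $E(\rho_0)<+\infty$, and $m_0:=\mean\rho_0$ is an
interior point of $D(\beta_\Gamma)$.
\item[(A5)] $u\in L^2(0,+\infty;L^3(\Omega)^3)$, with
$\operatorname{div}u=0$ in $\Omega$ and $u\cdot\nu=0$ on~$\Gamma$.
\end{itemize}

For $g\in L^2(\Omega)^3$, let $Bg\in\cV^*$ be given by
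$\langle Bg,v\rangle:=\int_\Omega g\cdot\nabla v$. Following \cite{CGS1}, a
\emph{solution} on $(0,T)$ is a triple $(\mu,\rho,\zeta)$ with
\begin{gather*}
 \mu\in L^2(0,T;\cV),\qquad \zeta\in L^2(0,T;\cH),\\
 \rho\in H^1(0,T;\cV^*)\cap L^\infty(0,T;\cV),\qquad
 \tau^{1/2}\rho\in H^1(0,T;\cH),
\end{gather*}
such that $\rho(0)=\rho_0$ and, at almost every time,
\begin{align}
 &\dt\rho+A\mu=B(\rho u)\quad\text{in }\cV^*,\label{first}\\
 &\tau\dt\rho+A\rho+\zeta+\bpi(\rho)=\mu\quad\text{in }\cV^*,
 \qquad \zeta\in\bbeta(\rho)\quad\text{a.e.}\label{second}
\end{align}
Here $\tau\dt\rho$ stands for $\dt(\tau\rho)$, and similarly with
$\tau^{1/2}$. The function $\rho$ is weakly continuous with values in~$\cV$.
Testing \eqref{first} by $1$ shows that it stays in
\[
 \cM:=\{v\in\cV:\ \mean v=m_0\}.
\]
We recall the existence result \cite[Thm.~2.3]{CGS1}.

\begin{theorem}\label{existence}
Under {\rm(A1)--(A5)}, there is a solution on $(0,T)$ for every finite $T>0$.
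Its component $\rho$ is unique, and so is the whole solution if $\beta$ or
$\beta_\Gamma$ is single-valued.
\end{theorem}

Since $\rho$ is unique, these solutions can be pieced together to a
\emph{global solution}, that is, a triple that is a solution on every
$(0,T)$. Its $\omega$-limit is
\[
 \omega:=\{z\in\cV:\ \rho(t_n)\to z\text{ weakly in $\cV$ for some }
 t_n\nearrow+\infty\}.
\]
We call $z\in\cV$ \emph{stationary} if there are $\mu^s\in\R$ and
$\zeta^s\in\cH$ such that
\begin{equation}\label{stationary}
 Az+\zeta^s+\bpi(z)=\mu^s\quad\text{in }\cV^*,\qquad
 \zeta^s\in\bbeta(z)\quad\text{a.e.}
\end{equation}
The main theorem reads as follows.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A5)}. For every global solution, the set $\omega$ is
nonempty and each of its elements is stationary.
\end{theorem}

\begin{remark}
This contains \cite[Thm.~2.4]{GS} and its viscous counterpart
\cite[Thm.~2.4]{CGS2}. Both assume that $\rho_0\in\cW$ and
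$\bbeta^\circ(\rho_0)\in\cH$. These conditions imply $E(\rho_0)<+\infty$,
because $0\le\widehat\beta(r)\le r\beta^\circ(r)$, and likewise on~$\Gamma$.
The rest of (A1)--(A5) is part of their hypotheses.
\end{remark}

For the control problem, we fix $T>0$ and put $Q:=\Omega\times(0,T)$. Let $Z$
be the space of the fields in $L^2(\Omega)^3$ with zero divergence and zero
normal trace, and set
\begin{gather*}
 \cX:=L^2(0,T;Z)\cap L^\infty(Q)^3\cap H^1(0,T;L^3(\Omega)^3),\\
 \Uad:=\{u\in\cX:\ |u|\le\overline U\text{ a.e.\ in }Q,\ \|u\|_{\cX}\le R_0\},\\
 \cJ(u):=\frac12\int_0^T\|\kappa^{1/2}(\rho-\widehat\rho\,)\|^2
 +\frac12\|\kappa_T^{1/2}(\rho(T)-\widehat\rho_T)\|^2
 +\frac{\beta_7}2\int_Q|u|^2 .
\end{gather*}
Here $\rho$ is the state corresponding to~$u$. In the notation of \cite{GS},
the weights are the pairs of constants $\kappa=(\beta_3,\beta_4)$ and
$\kappa_T=(\beta_5,\beta_6)$. We assume:
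\begin{itemize}
\item[(A6)] $\tau_\Omega=\tau_\Gamma=0$, and
$\beta,\beta_\Gamma,\pi,\pi_\Gamma$ are $C^2$ functions on~$\R$.
\item[(A7)] $\rho_0\in\cW$ and $\mu_0:=A\rho_0+\bff'(\rho_0)\in\cV$.
\item[(A8)] $\beta_3,\dots,\beta_7\ge0$, $\widehat\rho\in L^2(0,T;\cH)$,
$\widehat\rho_T\in\cH$, $\overline U\in L^\infty(Q)$, $R_0>0$, and
$\Uad\ne\emptyset$.
\end{itemize}

\begin{theorem}\label{optimum}
Under {\rm(A2)--(A4)} and {\rm(A6)--(A8)}, the functional $\cJ$ attains its
minimum on~$\Uad$.
\end{theorem}

Given a minimizer $\bar u$ with state $\bar\rho$, we set
\[
 \psi:=\bff''(\bar\rho),\qquad
 \varphi:=\kappa(\bar\rho-\widehat\rho\,),\qquad
 \varphi_T:=\kappa_T(\bar\rho(T)-\widehat\rho_T),\qquad
 (1*v)(t):=\int_t^Tv(s)\,ds.
\]
The \emph{adjoint problem} asks for $p\in L^2(0,T;\cV)$ and
$q\in L^2(0,T;\cH)$, with $1*q\in L^\infty(0,T;\cV)$, such that
\begin{equation}\label{adjoint}
 p+A(1*q)+1*(\psi q-\bar u\cdot\nabla p)=1*\varphi+\varphi_T,\qquad Ap=q
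\end{equation}
in $\cV^*$ at almost every time. The term $\bar u\cdot\nabla p$ is understood
to be zero on~$\Gamma$.

\begin{theorem}\label{necessary}
Assume {\rm(A2)--(A4)} and {\rm(A6)--(A8)}, and let $\bar u$ minimize $\cJ$
on~$\Uad$. Then the adjoint problem has exactly one solution $(p,q)$, and
\begin{equation}\label{vi}
 \int_Q(\bar\rho\,\nabla p+\beta_7\bar u)\cdot(u-\bar u)\ge0
 \quad\text{for every }u\in\Uad .
\end{equation}
For $\beta_7>0$, this says that $\bar u$ is the $L^2$-projection of
$-\beta_7^{-1}\bar\rho\,\nabla p$ onto~$\Uad$.
\end{theorem}

\begin{remark}\label{compare}
These statements contain \cite[Thms.~2.6 and~2.7]{GS}. Indeed, let
$\bbeta_\eps$ consist of the Yosida regularizations $\beta_\eps$ in $\Omega$
and $\beta_{\Gamma,\eta\eps}$ on~$\Gamma$. It is assumed there that
$\rho_0\in\cW$ and that $A\rho_0+\bbeta_\eps(\rho_0)+\bpi(\rho_0)$ stays
bounded in $\cV$ as $\eps\searrow0$. Since $\rho_0$ is bounded, these
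functions converge to $\mu_0$ in~$\cH$, and (A7) follows. We also note a
misprint. In Section~2 of the arXiv version of \cite{GS}, the convective term
of \eqref{adjoint} appears with the opposite sign. The sign used here is the
one derived in Section~4 of that paper.
\end{remark}

We close with some standard tools. The Poincar\'e, H\"older and Sobolev
inequalities give
\begin{equation}\label{tools}
 \|v-\mean v\|_{\cV}\le C_\Omega|v|_A,\qquad
 \|vg\|_{L^2(\Omega)}\le C_\Omega\|v\|_{\cV}\|g\|_{L^3(\Omega)}
\end{equation}
for $v\in\cV$ and $g\in L^3(\Omega)^3$. The following elliptic estimate
\cite[Lem.~3.1]{CGS1} is used only after the proof of Theorem~\ref{main}. Let
$\gamma:\R\to\R$ be nondecreasing and Lipschitz continuous, and let $w\in\cV$
and $g\in\cH$ satisfy $\langle Aw,v\rangle+\int_\Gamma\gamma(w)v=(g,v)$ for
all $v\in\cV$. Then $w\in\cW$ and
\begin{equation}\label{elliptic}
 \|w\|_{\cW}+\|\gamma(w)\|_{L^2(\Gamma)}\le C_\Omega(\|w\|_{\cV}+\|g\|),
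\end{equation}
where $C_\Omega$ depends only on~$\Omega$. By the case $\gamma=0$ and Green's
formula, the self-adjoint operator induced by $A$ in $\cH$ has domain~$\cW$,
and
\begin{equation}\label{domain}
 \|w\|_\infty\le c\|w\|_{\cW}\le c(\|Aw\|+\|w\|)\quad\text{for }w\in\cW.
\end{equation}
The letter $c$ denotes constants that depend only on the structure and the
data, and its value may differ at each occurrence.

\section{Longtime behavior}\label{LONGTIME}

We prove Theorem~\ref{main}. The dissipation of a solution is
\[
 \mathcal D:=|\mu|_A^2+\|\tau^{1/2}\dt\rho\|^2 .
\]

\step{The convexity inequality}
Fix a time at which \eqref{second} holds, and let $v\in\cV$. Convexity and
the Lipschitz continuity of $\bpi$ give
\[
 \tfrac12|\rho|_A^2\le\tfrac12|v|_A^2+\langle A\rho,\rho-v\rangle,\qquad
 \bff(\rho)\le\bff(v)+(\zeta+\bpi(\rho))(\rho-v)+\tfrac L2|\rho-v|^2 .
\]
We integrate the second inequality over $\Omega\cup\Gamma$, add the first,
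and use \eqref{second}. Thus, at almost every time,
\begin{equation}\label{key}
 E(\rho)\le E(v)+(\mu-\tau\dt\rho,\rho-v)+\frac L2\|\rho-v\|^2
 \quad\text{for every }v\in\cV.
\end{equation}

\step{Energy estimate}
The function $t\mapsto E(\rho(t))$ is lower semicontinuous and bounded below.
It is integrable on bounded intervals, by \eqref{key} with $v=0$. Put
$\rho(s):=\rho_0$ for $s<0$, and $\delta_h\rho(s):=\rho(s)-\rho(s-h)$ for
$h>0$. We take $v=\rho(s-h)$ in \eqref{key} at the time~$s$, integrate over
$(0,t)$, and divide by~$h$:
\[
 \frac1h\int_{t-h}^tE(\rho)-E(\rho_0)
 \le\int_0^t\Bigl\langle\frac{\delta_h\rho}h,\ \mu+\frac L2\delta_h\rho\Bigr\rangle
 -\int_0^t\Bigl(\tau^{1/2}\dt\rho,\ \frac{\tau^{1/2}\delta_h\rho}h\Bigr).
\]
As $h\searrow0$, the two difference quotients converge strongly to $\dt\rho$
in $L^2(0,t;\cV^*)$ and to $\tau^{1/2}\dt\rho$ in $L^2(0,t;\cH)$,
respectively, while $\delta_h\rho\to0$ in $L^2(0,t;\cV)$. On the left we use
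lower semicontinuity. Computing $\langle\dt\rho,\mu\rangle$ from
\eqref{first}, we arrive at
\begin{equation}\label{energy}
 E(\rho(t))+\int_0^t\mathcal D\le E(\rho_0)
 +\int_0^t\!\!\int_\Omega\rho u\cdot\nabla\mu\quad\text{for every }t>0.
\end{equation}
Recall that $\rho(t)\in\cM$ and that the potentials are bounded below. Hence
\eqref{tools} and Young's inequality yield
\[
 \|\rho(t)\|_{\cV}^2+\int_0^t\mathcal D
 \le c+c\int_0^t\|u\|_{L^3(\Omega)}^2\|\rho\|_{\cV}^2 ,
\]
with $c$ independent of~$t$. By (A5) and Gronwall's lemma, and then by
\eqref{first} and \eqref{tools},
\begin{equation}\label{global}
 \sup_{t\ge0}\|\rho(t)\|_{\cV}^2+\int_0^{+\infty}\mathcal D
 +\int_0^{+\infty}\|\dt\rho\|_{\cV^*}^2\le c .
\end{equation}
In particular, $\omega$ is a nonempty subset of~$\cM$.

\step{Limit points}
Let $\rho(t_n)\to z$ weakly in~$\cV$, with $t_n\nearrow+\infty$. Choose a time
$s_n\in(t_n,t_n+1)$ at which \eqref{key} holds and
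$\mathcal D(s_n)\le\int_{t_n}^{t_n+1}\mathcal D$. By \eqref{global},
\[
 \mathcal D(s_n)\to0\quad\text{and}\quad
 \|\rho(s_n)-\rho(t_n)\|_{\cV^*}^2\le\int_{t_n}^{t_n+1}\|\dt\rho\|_{\cV^*}^2\to0 .
\]
Being bounded in~$\cV$, the sequence $\rho(s_n)$ therefore tends to $z$ weakly
in $\cV$ and strongly in~$\cH$. For $v\in\cM$, the difference $\rho-v$ has
zero mean, so that \eqref{tools} gives
\[
 |(\mu-\tau\dt\rho,\rho-v)|=|(\mu-\mean\mu-\tau\dt\rho,\rho-v)|
 \le c\,\mathcal D^{1/2}\|\rho-v\| .
\]
Letting $n\to\infty$ in \eqref{key} at the times $s_n$, we find that
\begin{equation}\label{prox}
 E(z)\le E(v)+\frac L2\|v-z\|^2\quad\text{for every }v\in\cM .
\end{equation}
The choice $v=\rho_0$ shows that $E(z)<+\infty$. Hence $z$ satisfies (A4).

\step{Conclusion}
Let $(\tilde\mu,\tilde\rho,\tilde\zeta)$ be a solution given by
Theorem~\ref{existence} for the initial datum~$z$, zero velocity, both
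viscosities equal to~$1$, and the final time $T:=1/L$. We apply, in this
order, \eqref{energy} to this solution, \eqref{prox} with
$v=\tilde\rho(T)\in\cM$, and the Cauchy--Schwarz inequality:
\[
 \int_0^T\bigl(|\tilde\mu|_A^2+\|\dt\tilde\rho\|^2\bigr)
 \le E(z)-E(\tilde\rho(T))
 \le\frac L2\|\tilde\rho(T)-z\|^2
 \le\frac12\int_0^T\|\dt\tilde\rho\|^2 .
\]
So the left-hand side vanishes. This means that $\tilde\rho\equiv z$ and that
$\tilde\mu(t)$ is a constant function for almost every~$t$. Pick one such $t$
at which \eqref{second} holds for this solution. That equation is
\eqref{stationary} with $\mu^s:=\tilde\mu(t)\in\R$ and
$\zeta^s:=\tilde\zeta(t)\in\cH$. Theorem~\ref{main} is proved. \qed

\begin{remark}\label{static}
Theorem~\ref{existence} served only to pass from \eqref{prox} to its
Euler--Lagrange equation \eqref{stationary}. Here is an alternative by the
usual elliptic regularization; it is not used elsewhere.

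Let $E_\eps$ be the energy whose convex potentials are replaced by their
Moreau envelopes, with derivative $\bbeta_\eps$ as in Remark~\ref{compare}.
The functionals $G_\eps(v):=E_\eps(v)+L\|v-z\|^2$ are convex, differentiable
and coercive on~$\cV$, the last property uniformly in~$\eps$. Their
minimizers $z_\eps$ on $\cM$ satisfy $G_\eps(z_\eps)\le E(z)$, so they are
bounded in~$\cV$. Since $E_\eps\nearrow E$ as $\eps\searrow0$, every weak
limit point $z'$ obeys $E(z')+L\|z'-z\|^2\le E(z)$. Then \eqref{prox} forces
$z'=z$. For some Lagrange multiplier $\lambda_\eps\in\R$,
\begin{equation}\label{EL}
 Az_\eps+\bbeta_\eps(z_\eps)=\lambda_\eps-\bpi(z_\eps)-2L(z_\eps-z).
\end{equation}
Choose $\delta>0$ with $m_0\pm\delta\in D(\beta_\Gamma)$. By convexity,
\[
 \pm\lambda_\eps\,\delta\,(|\Omega|+|\Gamma|)
 \le G_\eps(m_0\pm\delta)-G_\eps(z_\eps)\le c,
\]
so the right-hand side of \eqref{EL} is bounded in~$\cH$. By
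\cite[Lem.~4.4]{CC}, (A3) implies
$|\beta_\eps|\le\eta|\beta_{\Gamma,\eta\eps}|+C$. As both regularizations
have the sign of their argument,
$\beta_\eps\beta_{\Gamma,\eta\eps}\ge\beta_\eps^2/(2\eta)-c$. Testing
\eqref{EL} by $\beta_\eps(z_\eps)\in\cV$ therefore bounds
$\bbeta_\eps(z_\eps)$ in $L^2(\Omega)$, and then \eqref{elliptic} bounds it in
$L^2(\Gamma)$. Along a subsequence, $\lambda_\eps\to\mu^s$ and
$\bbeta_\eps(z_\eps)\to\zeta^s$ weakly in~$\cH$. Since $z_\eps\to z$ strongly
in~$\cH$, maximal monotonicity gives $\zeta^s\in\bbeta(z)$, and the limit of
\eqref{EL} is \eqref{stationary}.
\end{remark}

\section{The optimal control problem}\label{CONTROL}

We now assume (A2)--(A4) and (A6)--(A8), so that \eqref{second} reads
$\mu=A\rho+\bff'(\rho)$. In this section, the constants $c$ may depend on~$T$,
but not on $u\in\Uad$.

For $g\in\cV^*$ with $\langle g,1\rangle=0$, let $\cN g\in\cV$ be the solution
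of $A\cN g=g$ with zero mean, and put
$\|g\|_*:=|\cN g|_A=\langle g,\cN g\rangle^{1/2}$. By \eqref{tools}, this
Hilbert norm is equivalent to that of $\cV^*$ on such~$g$. If $y\in\cV$ has
zero mean, then
\begin{equation}\label{interp}
 \|y\|^2=\langle A\cN y,y\rangle\le\|y\|_*\,|y|_A .
\end{equation}

\step{Uniform bounds for the states}
We claim that
\begin{equation}\label{uniform}
 \|\dt\rho\|_{L^\infty(0,T;\cV^*)}+\|\mu\|_{L^\infty(0,T;\cV)}
 +\|\rho\|_{L^\infty(0,T;\cW)}\le c .
\end{equation}
The energy estimate of Section~\ref{LONGTIME} bounds $\rho$ in
$L^\infty(0,T;\cV)$. For $\dt\rho$ we use a difference quotient version of the
corresponding estimate in \cite{GS}. Set $F:=B(\rho u)$ for $t>0$, and
$(\rho,\mu,F):=(\rho_0,\mu_0,A\mu_0)$ for $t<0$. By (A7), the equations
$\dt\rho+A\mu=F$ and $\mu=A\rho+\bff'(\rho)$ then hold for negative times too.
For $0<h<T$, the function $y:=\delta_h\rho$ has zero mean, and $y(0)=0$.
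Moreover,
\[
 \|\delta_hF\|_*\le c\|y\|+k_h,\qquad\text{where}\quad
 k_h:=\begin{cases}c&\text{on }(0,h),\\
 c\|\delta_hu\|_{L^3(\Omega)}&\text{on }(h,T).\end{cases}
\]
Since $\Uad$ is bounded in~$\cX$, we have $\int_0^Tk_h\le ch$. We test
$\dt y+A\delta_h\mu=\delta_hF$ by $\cN y$. The monotonicity of $\bbeta$ gives
$(\delta_h\mu,y)\ge|y|_A^2-L\|y\|^2$, whence
\[
 \frac12\frac d{dt}\|y\|_*^2+|y|_A^2\le L\|y\|^2+(c\|y\|+k_h)\|y\|_* .
\]
By \eqref{interp} and Young's inequality,
$\frac d{dt}\|y\|_*^2\le c\|y\|_*^2+2k_h\|y\|_*$. Gronwall's lemma shows that
$M:=\max_{[0,T]}\|y\|_*$ satisfies $M^2\le chM$. Thus $M\le ch$, which bounds
the first term of \eqref{uniform}.

It follows that $|\mu|_A=\|F-\dt\rho\|_*\le c$ almost everywhere in time.
Taking the constants $v=m_0\pm1$ in \eqref{key}, we obtain
\[
 \pm(\mu,1)\le c+(\mu-\mean\mu,\rho-m_0)\le c .
\]
This bounds the second term of \eqref{uniform}.

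Finally, $g:=\mu+\rho-\bpi(\rho)$ is bounded in $L^\infty(0,T;\cH)$. At a
fixed time, let $w\in\cV$ solve $(A+I)w=|g|$. Testing by the negative part of
$w$ gives $w\ge0$, and \eqref{domain} gives $\|w\|_\infty\le c$. For
$\sigma=\pm1$, we have
\[
 (A+I)(\sigma\rho-w)=\sigma g-|g|-\sigma\bbeta(\rho).
\]
The right-hand side is nonpositive where $\sigma\rho>w$, because $\bbeta$ is
monotone and $\bbeta(0)=0$. Testing by $(\sigma\rho-w)^+$ thus yields
$|\rho|\le w\le c$. Hence $A\rho=\mu-\bff'(\rho)$ is bounded in
$L^\infty(0,T;\cH)$, and \eqref{domain} completes the proof of
\eqref{uniform}.

\step{Proof of Theorem~\ref{optimum}}
Let $u_n$ be a minimizing sequence, with states $(\mu_n,\rho_n)$. Along a
subsequence, $u_n\to u$ weakly-star in $L^\infty(Q)^3$ and weakly in
$H^1(0,T;L^3(\Omega)^3)$. These convergences preserve the constraints, so
$u\in\Uad$. We may also assume that $(\mu_n,\rho_n)\to(\mu,\rho)$ weakly-star
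in the spaces of \eqref{uniform} and, by Ascoli's theorem, that
$\rho_n\to\rho$ in $C^0([0,T];\cH)$. The $\rho_n$ are uniformly bounded, so
$\bbeta(\rho_n)$ and $\bpi(\rho_n)$ converge to $\bbeta(\rho)$ and
$\bpi(\rho)$ in $C^0([0,T];\cH)$. Moreover, $\rho_nu_n\to\rho u$ weakly in
$L^2(Q)^3$. Therefore $\rho$ is the state corresponding to~$u$, and
$\cJ(u)\le\liminf\cJ(u_n)$. \qed

\step{The adjoint problem}
Let $\bar u$ be a minimizer. By \eqref{uniform}, $\psi$ is bounded. Hence the
forms
\[
 b(t;v,w):=(Av+\psi(t)v,Aw)-\int_\Omega v\,\bar u(t)\cdot\nabla w,
 \qquad v,w\in\cW,
\]
are measurable in $t$ and uniformly bounded. By \eqref{domain}, there is
$\alpha>0$ such that
\begin{equation}\label{coercive}
 b(t;v,v)\ge\|Av\|^2-c\|v\|\,\|v\|_{\cW}\ge\alpha\|v\|_{\cW}^2-c\|v\|^2 .
\end{equation}
These are the hypotheses of Lions' theorem on linear parabolic equations in
the triplet $(\cW,\cH,\cW^*)$, see \cite[Ch.~XVIII]{DL}. As
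$\varphi\in L^2(0,T;\cH)$ and $\varphi_T\in\cH$, it provides a unique
$p\in\cY:=L^2(0,T;\cW)\cap H^1(0,T;\cW^*)$ such that
\begin{equation}\label{lions}
 -\langle\dt p,v\rangle+b(t;v,p)=(\varphi,v)
 \quad\text{for all $v\in\cW$ and a.a.\ $t$},\qquad p(T)=\varphi_T .
\end{equation}
We also recall that $\cY\subset C^0([0,T];\cH)$, and that
$\frac d{dt}(y,p)=\langle\dt y,p\rangle+\langle\dt p,y\rangle$ for
$y,p\in\cY$.

Let us check that \eqref{lions} is equivalent to the adjoint problem. The
second equation in \eqref{adjoint}, with $q\in L^2(0,T;\cH)$, says exactly
that $p\in L^2(0,T;\cW)$ and $q=Ap$. For such $p$ and~$q$, put
\[
 r:=\varphi_T+1*(\varphi-\psi q+\bar u\cdot\nabla p)-p .
\]
By integration in time, $p$ belongs to $\cY$ and solves \eqref{lions} if and
only if
\[
 (1*q,Av)=(r,v)\quad\text{for all $v\in\cW$, at almost every time.}
\]
Since $A$ is self-adjoint with domain~$\cW$, this means that $1*q\in\cW$ and
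$A(1*q)=r$, which is the first equation in \eqref{adjoint}. In that case
$r\in C^0([0,T];\cH)$, so that $1*q\in L^\infty(0,T;\cW)$ by \eqref{domain}.
Thus the adjoint problem has exactly one solution.

\step{Proof of Theorem~\ref{necessary}}
It remains to prove \eqref{vi}. Fix $u\in\Uad$ and put $d:=u-\bar u$. For
$0<\eps\le1$, let $\rho_\eps$ be the state corresponding to
$\bar u+\eps d\in\Uad$, and set
\[
 y:=\rho_\eps-\bar\rho,\qquad R:=\bff'(\rho_\eps)-\bff'(\bar\rho)-\psi y .
\]
By \eqref{uniform} and Taylor's formula, $y\in\cY$ and
$|R|\le c|y|^2\le c|y|$. Subtracting the state equations gives $y(0)=0$ and
\begin{equation}\label{difference}
 \langle\dt y,v\rangle+b(t;y,v)
 =\eps\int_\Omega\rho_\eps\,d\cdot\nabla v-(R,Av)\quad\text{for all }v\in\cW .
\end{equation}
For $v=y$, the right-hand side is at most $c(\eps+\|y\|)\|y\|_{\cW}$. So
\eqref{coercive} and Gronwall's lemma yield
\[
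 \|y\|_{C^0([0,T];\cH)}+\|y\|_{L^2(0,T;\cW)}\le c\eps .
\]
Since $\|R\|\le c\|y\|\,\|y\|_\infty\le c\|y\|\,\|y\|_{\cW}$, we deduce that
$\|R\|_{L^2(0,T;\cH)}\le c\eps^2$. Now we take $v=p$ in \eqref{difference} and
$v=y$ in \eqref{lions}, subtract, and integrate over $(0,T)$:
\[
 (\varphi_T,y(T))+\int_0^T(\varphi,y)
 =\eps\int_Q\rho_\eps\,d\cdot\nabla p-\int_0^T(R,Ap)
 =\eps\int_Q\bar\rho\,d\cdot\nabla p+O(\eps^2).
\]
Expanding the squares in~$\cJ$, we conclude that
\[
 0\le\cJ(\bar u+\eps d)-\cJ(\bar u)
 =\eps\int_Q(\bar\rho\,\nabla p+\beta_7\bar u)\cdot d+O(\eps^2).
\]
Dividing by $\eps$ and letting $\eps\searrow0$ gives \eqref{vi}. The last
assertion of the theorem is the variational characterization of the
projection onto the closed convex set $\Uad\subset L^2(Q)^3$. \qed

\begin{thebibliography}{99}

\bibitem{Brezis}
H. Brezis, ``Op\'erateurs maximaux monotones et semi-groupes de contractions
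dans les espaces de Hilbert'', North-Holland, Amsterdam, 1973.

\bibitem{CC}
L. Calatroni, P. Colli, Global solution to the Allen--Cahn equation with
singular potentials and dynamic boundary conditions,
{\em Nonlinear Anal.} {\bf 79} (2013), 12--27.

\bibitem{CM}
R. Chill, S. Mildner, The Kurdyka--\L ojasiewicz--Simon inequality and
stabilisation in nonsmooth infinite-dimensional gradient systems,
arXiv:1609.09337 (2016).

\bibitem{CF}
P. Colli, T. Fukao, Equation and dynamic boundary condition of Cahn--Hilliard
type with singular potentials, {\em Nonlinear Anal.} {\bf 127} (2015),
413--433.

\bibitem{CGS1}
P. Colli, G. Gilardi, J. Sprekels, On a Cahn--Hilliard system with convection
and dynamic boundary conditions, {\em Ann. Mat. Pura Appl. (4)} {\bf 197}
(2018), 1445--1475; arXiv:1704.05337.

\bibitem{CGS2}
P. Colli, G. Gilardi, J. Sprekels, On the longtime behavior of a viscous
Cahn--Hilliard system with convection and dynamic boundary conditions,
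arXiv:1803.04318 (2018).

\bibitem{CGS3}
P. Colli, G. Gilardi, J. Sprekels, Optimal velocity control of a viscous
Cahn--Hilliard system with convection and dynamic boundary conditions,
{\em SIAM J. Control Optim.} {\bf 56} (2018), 1665--1691; arXiv:1709.02335.

\bibitem{DL}
R. Dautray, J.-L. Lions, ``Mathematical Analysis and Numerical Methods for
Science and Technology'', Vol.~5, Springer, Berlin, 1992.

\bibitem{FW}
T. Fukao, H. Wu, Separation property and convergence to equilibrium for the
equation and dynamic boundary condition of Cahn--Hilliard type with singular
potential, arXiv:1910.14177 (2019).

\bibitem{GS}
G. Gilardi, J. Sprekels, Asymptotic limits and optimal control for the
Cahn--Hilliard system with convection and dynamic boundary conditions,
arXiv:1803.05331 (2018).

\bibitem{GOPW}
M. Grasselli, B. Ouyang, A. Poiatti, H. Wu, The
Cahn--Hilliard--Darcy--Forchheimer system with surfactant: Existence and
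long-time behavior of global weak solutions, arXiv:2603.22172 (2026).

\bibitem{HJ}
A. Haraux, M.\,A. Jendoubi, The convergence problem for dissipative autonomous
systems: classical methods and recent advances, arXiv:1502.06841 (2015).

\bibitem{KNP}
N. Kenmochi, M. Niezg\'odka, I. Paw\l ow, Parabolic variational inequality for
the Cahn--Hilliard equation with constraint,
{\em RIMS K\^oky\^uroku} {\bf 785} (1992), 166--175.

\bibitem{KPSY}
P. Knopf, A. Poiatti, J. Stange, S. Yayla, Long-time dynamics of a
bulk-surface convective Cahn--Hilliard system: Pullback attractors and
convergence to equilibrium, arXiv:2603.10923 (2026).

\end{thebibliography}

\end{document}
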